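# A Sharp Bound for the Redundancy Caused by Thresholds in Complex-Valued Neural Networks with Rotationally Symmetric Sigmoidal Activation Functions

Claude

*Autonomous unpublished manuscript*

This paper determines when thresholds can first destroy the uniqueness of a 3-layered complex-valued neural network with a linear output neuron. Let the activation function be bounded and continuous, have a limit along every ray, and commute with the rotation by $2\pi/k$. If uniqueness holds for zero thresholds, then it holds for arbitrary thresholds whenever the two irreducible networks compared have at most $\lceil k/2\rceil$ hidden neurons in total. For every even $k\ge4$ this is best possible, even for activation functions of any prescribed finite smoothness. A stronger version, which counts distinct centers instead of neurons, is best possible for every $k\ge3$. For every continuous activation function that commutes with all rotations, uniqueness for zero thresholds implies uniqueness for all thresholds and widths.

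## 1. Introduction

Complex-valued neural networks are used for signals that carry a phase, and their activation functions usually commute with a group of rotations. These rotations make the parameters redundant. A uniqueness theorem says that, apart from the order of the hidden neurons, there is no other redundancy.

Sussmann [1] proved such a theorem for irreducible 3-layered real-valued tanh networks. Nitta extended it to the activation function

$$\sigma(x+iy)=\tanh x+i\tanh y, \tag{1}$$

first for zero thresholds [2] and then for nonzero thresholds [3]. The second result excludes *nearly rotation-equivalent* hidden neurons, which share exactly one real component of their net inputs up to sign. Some constraint on the neurons of the two networks, taken together, is unavoidable, because

$$\sigma(z)+\sigma(z+1+i)=\sigma(z+1)+\sigma(z+i).$$

Kobayashi [4] studied this effect of thresholds under the name *exceptional reducibility*. He later proved a uniqueness theorem for networks with a polar-represented activation function [5].

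Nitta [3] suggested that his analysis should carry over to other activation functions, and that the constraint stems from the lack of holomorphy. This raises the question of how much of the zero-threshold theorem survives, for a general activation function, once thresholds are allowed. The general theories of the real-valued case [6,7,8] tie uniqueness to the absence of linear relations among affine copies of the activation function. To the author's knowledge, no bound on the size of such a relation in terms of rotational symmetry alone has been given.

This paper finds the exact bound for sigmoidal activation functions with $k$-fold symmetry that satisfy the zero-threshold theorem. A redundancy needs at least $\lceil k/2\rceil+1$ distinct parallel *centers*, where the center of a neuron is the zero set of its net input (Theorem 1). This number is attained for every $k\ge3$. For even $k\ge4$ it is attained with one neuron per center, by an activation function for which one neuron equals a sum of $k/2$ others (Theorem 3).

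The same method characterizes all continuous amplitude-phase activation functions for which uniqueness holds. They include every bounded nonzero one, with no smoothness assumed (Theorem 2). The results also delimit both of Nitta's suggestions. His constraint does not suffice for general monotone component-wise sigmoids of finite smoothness. On the other hand, an arbitrarily small non-holomorphic perturbation of eqn (1) needs no constraint at all (Proposition 3).

Several ingredients are borrowed. The Fourier treatment of dependent translates is classical [6,9], and reflection symmetry has been used to identify mixtures on the line [10]. The passage to logarithms of moduli is standard in tropical geometry [11]. Lemma 1 is a form of the Davenport–Schinzel bound of order two [12]. Alternate vertices of a regular polygon are a familiar ambiguity in tomography [13].

Section 2 defines the networks, Section 3 proves the uniqueness theorems, and Section 4 constructs the extremal examples. Section 5 concludes the paper.

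## 2. The Complex-Valued Neural Network

We identify $\boldsymbol C$ with $\boldsymbol R^2$ and write $\langle\zeta,x+iy\rangle=\zeta_1x+\zeta_2y$ for $\zeta\in\boldsymbol R^2$ or $\zeta\in\boldsymbol C^2$. A *polynomial* on $\boldsymbol C$ is a polynomial in $x$ and $y$. For $2\le k<\infty$, let $\Gamma_k$ be the group of $k$-th roots of unity. Let $\Gamma_\infty$ be the unit circle.

**Definition 1 (symmetric and sigmoidal functions)** *A function $F:\boldsymbol C\to\boldsymbol C$ is* $k$-symmetric *if $F(\gamma z)=\gamma F(z)$ for all $\gamma\in\Gamma_k$ and all $z$. It is* sigmoidal *if it is bounded and continuous and $\lim_{t\to+\infty}F(tz)$ exists for every $z$.*

(Remark) A $k$-symmetric function vanishes at $0$. The $\infty$-symmetric functions are the amplitude-phase functions $re^{i\theta}\mapsto g(r)e^{i\theta}$ with $g(0)=0$. If $k<\infty$ and $g:\boldsymbol R\to\boldsymbol R$ is continuous with finite limits at $\pm\infty$, then

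$$R_k[g](z)=\sum_{\gamma\in\Gamma_k}\gamma\,g(\langle\gamma,z\rangle) \tag{2}$$

is $k$-symmetric and sigmoidal. Eqn (1) is $R_4[\frac12\tanh]$.

Fix a continuous $k$-symmetric activation function $\sigma$. An $m$-$n$-$1$ network, with $n\ge0$, computes

$$\mu(\boldsymbol z)=c_0+\sum_{j=1}^n c_j\sigma(\varphi_j(\boldsymbol z)),\qquad \varphi_j(\boldsymbol z)=\lambda_j(\boldsymbol z)+b_j.$$

Here $\lambda_j$ is a complex linear form on $\boldsymbol C^m$, $b_j\in\boldsymbol C$ is the threshold of hidden neuron $j$, and $c_0,\dots,c_n\in\boldsymbol C$. Applying an injective function at the output, as in ref. 3, changes none of the results.

**Definition 2 (irreducibility)** *Net inputs $\varphi_s,\varphi_t$ are* rotation-equivalent *if $\varphi_s\equiv\gamma\varphi_t$ for some $\gamma\in\Gamma_k$. A network is* irreducible *if $c_j\ne0$ and $\lambda_j\ne0$ for $1\le j\le n$ and no two net inputs are rotation-equivalent.*

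**Definition 3 (equivalence)** *Two networks are* I-O equivalent *if they compute the same function on $\boldsymbol C^m$. They are* equivalent *if they differ by a permutation of the hidden neurons and substitutions $(\varphi_j,c_j)\mapsto(\gamma_j\varphi_j,\gamma_j^{-1}c_j)$ with $\gamma_j\in\Gamma_k$.*

For finite $k$ these transformations form a group of order $k^n\,n!$. For $k=4$ it is the group of ref. 3.

**Definition 4 (center)** *The* center *of a hidden neuron with $\lambda_j\neq0$ is the hyperplane $\{\varphi_j=0\}$. Hidden neurons belong to the same* parallel class *if their linear forms are proportional.*

For $m=1$ the centers are points. If all thresholds are zero, each parallel class has a single center.

**Definition 5 (non-degeneracy)** *The function $\sigma$ is* non-degenerate *if $\sigma(w_1z),\dots,\sigma(w_nz)$ are linearly independent whenever $w_1,\dots,w_n\in\boldsymbol C\setminus\{0\}$ are distinct modulo $\Gamma_k$.*

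If $\sigma$ is degenerate, some irreducible network with $n\ge1$ and zero thresholds computes $0$. Non-degeneracy is therefore necessary even for the zero-threshold uniqueness theorem. The next two propositions describe when it holds, and are proved in the appendix.

**Proposition 1** *Let $\sigma$ be bounded, continuous and $k$-symmetric.*

1. *If $k=\infty$, then $\sigma$ is non-degenerate if and only if $\sigma\not\equiv0$.*
2. *If $k<\infty$, put $\sigma_p(r)=\frac1{2\pi}\int_0^{2\pi}\sigma(re^{i\theta})e^{-ip\theta}d\theta$. Then $\sigma$ is non-degenerate if and only if $S=\{q\in\boldsymbol Z:\sigma_{1+kq}\not\equiv0\}$ meets every residue class modulo every positive integer.*

**Proposition 2** *The function $R_k[g]$ of eqn (2) is non-degenerate if $k$ is even and $g$ is odd and nonzero. It is also non-degenerate, for every finite $k$, if $g(x)=\min\{\max\{x,0\},1\}$.*

## 3. The Uniqueness Theorem for Symmetric Activation Functions

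Rotating one relation among neurons produces $k$ relations. We first show that these form a system of full rank at all but isolated frequencies.

Given finitely many real affine functions on the plane, call a point of the unit circle a *tie point* if at least two of the functions attain their common maximum there.

**Lemma 1** *Affine functions $\ell_1,\dots,\ell_n$ with distinct gradients have at most $2n-2$ tie points.*

*Proof.* Two of the functions agree at no more than two points of the circle, so there are finitely many tie points. The case $n=1$ is clear. For $n\ge2$, it suffices to find a function that is maximal at no more than two tie points. Deleting it preserves all other tie points, and induction applies.

Suppose that every function is maximal at three or more tie points. Choose a shortest closed arc $I$ whose distinct end points $p,q$ and some interior point $v$ are tie points at which the same function $\ell_j$ is maximal. Let $\ell_s$, $s\ne j$, also be maximal at $v$. Let $J$ be the part of the circle where $\ell_s\ge\ell_j$. It contains at least three tie points at which $\ell_s$ is maximal.

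The line $\{\ell_s=\ell_j\}$ passes through $v$. If it were tangent to the circle, then either $J=\{v\}$ or $\ell_s(p)>\ell_j(p)$, and both are impossible. Hence $J$ is a closed arc with end point $v$, and $\ell_s>\ell_j$ in its interior. This interior contains neither $p$ nor $q$. So $J$ lies in one of the two subarcs into which $v$ divides $I$, contradicting the choice of $I$. □

**Lemma 2** *Let $2\le k<\infty$, and let $a_1,\dots,a_n\in\boldsymbol C$ be distinct, with $n\le\lceil k/2\rceil$. For $\zeta\in\boldsymbol C^2$ define the $k\times n$ matrix*

$$M(\zeta)=\left(e^{-i\langle\zeta,\gamma a_j\rangle}\right)_{\gamma\in\Gamma_k,\ 1\le j\le n}.$$

*Then $V=\{\zeta:\operatorname{rank}M(\zeta)<n\}$ has no accumulation point in $\boldsymbol C^2$.*

*Proof.* We first show that $\operatorname{Im}\zeta$ is bounded on $V$. Otherwise take $\zeta^\nu\in V$ with $R_\nu=|\operatorname{Im}\zeta^\nu|\to\infty$, and vectors $x^\nu\in\ker M(\zeta^\nu)$ with $\max_j|x_j^\nu|=1$. Along a subsequence,

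$$R_\nu^{-1}\operatorname{Im}\zeta^\nu\to u,\qquad R_\nu^{-1}\log|x_j^\nu|\to h_j\in[-\infty,0],$$

where $|u|=1$ and some $h_j$ is $0$. For every $\gamma\in\Gamma_k$,

$$R_\nu^{-1}\log\left|x_j^\nu e^{-i\langle\zeta^\nu,\gamma a_j\rangle}\right|\longrightarrow h_j+\langle\gamma^{-1}u,a_j\rangle. \tag{3}$$

The $n$ numbers inside the modulus sum to zero. The largest limit in eqn (3) must therefore occur at least twice, since otherwise one term would dominate the sum.

Thus all $k$ points $\gamma^{-1}u$ are tie points of the functions $h_j+\langle\cdot,a_j\rangle$ with $h_j>-\infty$. Lemma 1 gives $k\le2n-2$, which contradicts $n\le\lceil k/2\rceil$.

The set $V$ is analytic, being the common zero set of the $n\times n$ minors. We use two standard facts [14]. The irreducible components of $V$ are closed and form a locally finite family. A holomorphic function whose modulus attains its maximum on such a component is constant there.

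Let $Y$ be a component. The function $\exp(-\zeta_1^2-\zeta_2^2)$ has modulus $\exp(|\operatorname{Im}\zeta|^2-|\operatorname{Re}\zeta|^2)$, which is positive and tends to $0$ at infinity in $Y$. It attains its maximum on $Y$, and so is constant on $Y$. Hence $Y$ is compact. The coordinate functions are then constant on $Y$ as well, so $Y$ is a point. □

The next two lemmas are standard. Their proofs are included in the appendix. A hat denotes the Fourier transform of a tempered distribution.

**Lemma 3** *Let $f$ be bounded and continuous on $\boldsymbol R^d$, and suppose that $\operatorname{supp}\hat f$ has no accumulation point. Then $f$ is constant if either (a) $\lim_{t\to+\infty}f(tx)$ exists for every $x$, or (b) $d=1$ and $f(x)\to0$ as $x\to-\infty$.*

**Lemma 4** *Let $\boldsymbol K$ be $\boldsymbol R$ or $\boldsymbol C$. Let $\lambda_1,\dots,\lambda_r$ be nonzero, pairwise non-proportional linear forms on $\boldsymbol K^m$, and let $\Phi_s:\boldsymbol K\to\boldsymbol C$ be continuous. If $\sum_s\Phi_s\circ\lambda_s$ is constant, then every $\Phi_s$ is a polynomial.*

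The following lemma is the core of the paper. Its functions $F_j$ need not be related to one another.

**Lemma 5** *Let $a_1,\dots,a_n\in\boldsymbol C$ be distinct, let $F_1,\dots,F_n$ be continuous and $k$-symmetric, and put $Q(z)=\sum_jF_j(z-a_j)$.*

1. *If $k<\infty$, $n\le\lceil k/2\rceil$, every $F_j$ is sigmoidal and $Q$ is constant, then every $F_j$ is zero.*
2. *If $k=\infty$ and $Q$ is a polynomial, then every $F_j$ is a polynomial.*

*Proof.* By symmetry,

$$\sum_{j=1}^nF_j(z-\gamma a_j)=\gamma Q(\gamma^{-1}z)\qquad(\gamma\in\Gamma_k). \tag{4}$$

*Part 1.* The Fourier transform of eqn (4) gives $M(\xi)\,{}^t[\hat F_1,\dots,\hat F_n]=0$ on $\boldsymbol R^2\setminus\{0\}$. Near any real point outside $V\cup\{0\}$, some $n\times n$ submatrix of $M$ has a smooth inverse, so all $\hat F_j$ vanish there. By Lemma 2 and Lemma 3(a), each $F_j$ is constant. The constant is $F_j(0)=0$.

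*Part 2.* Define polynomials $P_{qj}$ in $\zeta\in\boldsymbol C^2$, for $q\ge0$, by

$$\partial_\theta^q\,e^{-i\langle\zeta,e^{i\theta}a_j\rangle}\big|_{\theta=0}=P_{qj}(\zeta)\,e^{-i\langle\zeta,a_j\rangle}.$$

Put $U_j(z)=F_j(z-a_j)$ and $D=-i(\partial_x,\partial_y)$. Set $\gamma=e^{i\theta}$ in eqn (4) and differentiate $q$ times at $\theta=0$, in the sense of distributions. This shows that

$$\sum_jP_{qj}(D)U_j\ \text{ is a polynomial for every }q. \tag{5}$$

The infinite matrix $(P_{qj}(\zeta))$ has rank less than $n$ exactly when the analytic functions $\theta\mapsto e^{-i\langle\zeta,e^{i\theta}a_j\rangle}$ are linearly dependent. The set of such $\zeta$ is invariant under the real rotation group acting on $\boldsymbol C^2$. It is also contained in the discrete set $V$ of Lemma 2, taken for $\Gamma_{2n}$. The orbit of a nonzero $\zeta$ is connected and contains $-\zeta$, so the set is contained in $\{0\}$.

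By Hilbert's Nullstellensatz, the ideal generated by the $n\times n$ minors of $(P_{qj})$ contains $\zeta_1^L$ and $\zeta_2^L$ for some $L$. By eqn (5) and Cramer's rule, $\Delta(D)U_j$ is a polynomial for every such minor $\Delta$. Hence $\partial_x^LU_j$ and $\partial_y^LU_j$ are polynomials. All derivatives of $U_j$ of sufficiently high order therefore vanish, and $U_j$ is a polynomial. □

**Theorem 1 (Uniqueness Theorem)** *Let $2\le k<\infty$, and let $\sigma$ be $k$-symmetric, sigmoidal and non-degenerate. Let $N_1,N_2$ be irreducible I-O equivalent networks with $n_1,n_2$ hidden neurons. Suppose that each parallel class of their hidden neurons, taken together, has at most $\lceil k/2\rceil$ distinct centers. Then $n_1=n_2$, and $N_1$ and $N_2$ are equivalent.*

*In particular, the conclusion holds if $n_1+n_2\le\lceil k/2\rceil$, or if all hidden thresholds are zero.*

*Proof.* Subtract the two network functions and merge rotation-equivalent terms. This gives

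$$d_0+\sum_{j\in J}d_j\sigma(\varphi_j)\equiv0, \tag{6}$$

where no two $\varphi_j$ are rotation-equivalent.

It suffices to show that $d_j=0$ for all $j\in J$. Indeed, by irreducibility each merged term contains at most one neuron from each network, and a single neuron has a nonzero coefficient. So the neurons are then matched in pairs with $\varphi^{(2)}=\gamma\varphi^{(1)}$ and $c^{(2)}=\gamma^{-1}c^{(1)}$. The output thresholds agree because $d_0=0$.

Choose a linear form $\lambda$ for each parallel class, and write the net inputs in that class as $\varphi_j=w_j(\lambda-a_j)$. The class contributes $\Phi\circ\lambda$ to eqn (6), where

$$\Phi(z)=\sum_aF_a(z-a),\qquad F_a(z)=\sum_{j:\,a_j=a}d_j\sigma(w_jz). \tag{7}$$

The distinct values of $a$ correspond to the distinct centers.

By Lemma 4, $\Phi$ is a polynomial. It is bounded, hence constant. Each $F_a$ is $k$-symmetric and sigmoidal, so Lemma 5 gives $F_a\equiv0$. The weights $w_j$ occurring in one $F_a$ are distinct modulo $\Gamma_k$. Non-degeneracy now gives $d_j=0$. □

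(Remark) Boundedness cannot replace the sigmoidal property, as the periodic function $\sin x+i\sin y$ shows.

The following consequence restricts only one of the two networks. For $m\ge2$ and $k\ge3$ it applies at every width.

**Corollary 1** *Let $\sigma$ be as in Theorem 1. Let $N$ be irreducible, with at most $\frac12\lceil k/2\rceil$ hidden neurons in each parallel class. Then every I-O equivalent network with no more hidden neurons than $N$ is equivalent to $N$. In particular, $N$ is minimal.*

*Proof.* Deleting and merging neurons turns a reducible network into a smaller irreducible one. So it suffices to treat an irreducible competitor $N'$.

Let $n_E,n'_E$ be the numbers of neurons of $N,N'$ in a parallel class $E$. By Lemma 4, the two corresponding subnetworks differ by a constant. If $n'_E\le n_E$, Theorem 1 shows that they are equivalent up to the output threshold. Hence $n'_E\ge n_E$ for all $E$. Since $N'$ is no larger than $N$, equality holds for all $E$, and the networks are equivalent. □

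With full rotational symmetry, no restriction on the centers or on the growth of $\sigma$ is needed.

**Theorem 2** *Let $\sigma$ be continuous and $\infty$-symmetric. Then all irreducible I-O equivalent networks, with arbitrary widths and thresholds, are equivalent if and only if $\sigma$ is non-degenerate. This is the case for every bounded $\sigma\not\equiv0$.*

*Proof.* Necessity was noted after Definition 5, and the last sentence follows from Proposition 1.

For sufficiency, form eqns (6) and (7) again. By Lemma 4 and part 2 of Lemma 5, each $F_a$ is a polynomial, say of degree at most $L$. Absorbing phases into the $d_j$, we may take the $w_j$ in $F_a$ to be positive and distinct.

Let $(TF)(z)=F(2z)$. Then

$$\prod_{s=0}^L(T-2^s)F_a=0,$$

which is a linear relation among dilates of $\sigma$. Suppose that some $d_j$ in $F_a$ is nonzero, and choose the one with the largest $w_j$. The dilate $\sigma(2^{L+1}w_jz)$ has coefficient $d_j$ in this relation, contradicting non-degeneracy. □

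## 4. The Sharpness of the Uniqueness Theorem

This section shows that one additional center invalidates Theorem 1.

**Theorem 3** *The following hold for every $m\ge1$.*

1. *Let $k\ge4$ be even and let $r$ be a positive integer. There is a $k$-symmetric, sigmoidal, non-degenerate $\sigma$ of class $C^r$ for which an irreducible network with $k/2$ hidden neurons is I-O equivalent to an irreducible network with one hidden neuron.*
2. *Let $k\ge3$ be odd. There is a $k$-symmetric, sigmoidal, non-degenerate $\sigma$ for which an irreducible network with exactly $\lceil k/2\rceil+1$ distinct centers computes $0$.*

*Proof.* The networks will use one input $z$ only.

*Part 1.* Consider alternate vertices of a regular $k$-gon, and their real parts:

$$A=\{e^{i\pi(4j+1)/k}:0\le j<k/2\},\qquad B=\{\operatorname{Re}a:a\in A\}.$$

For $\omega=e^{2\pi i/k}$ we have $\omega^2A=A$ and $\omega^{-1}A=\bar A$. Also $A\cap\bar A=\emptyset$, because $4$ divides $2k$. Hence $B$ has $k/2$ elements.

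For every $\gamma\in\Gamma_k$, the set $\bar\gamma A$ is either $A$ or $\bar A$. Therefore

$$a\mapsto\langle\gamma,a\rangle=\operatorname{Re}(\bar\gamma a)\ \text{ is a bijection from }A\text{ onto }B. \tag{8}$$

Taking $\gamma=-1$ shows that $B=-B$.

For $0<\beta<1$, let $\nu_\beta$ be the distribution of $\sum_{s\ge0}\beta^sX_s$, where the $X_s$ are independent and uniform on $B$. We use the Erdős–Kahane theorem, in the form of Proposition 2.3 of ref. 15. It states that for every $\beta_0\in(0,1)$ outside a set of Hausdorff dimension zero, such a measure, with at least two distinct digits, satisfies $|\hat\nu_{\beta_0}(\xi)|\le C|\xi|^{-\delta}$ for some $C,\delta>0$.

Fix such a $\beta_0$ and, following Erdős, put $\beta=\beta_0^{1/L}$. Splitting the series according to $s$ modulo $L$ gives

$$\hat\nu_\beta(\xi)=\prod_{s=0}^{L-1}\hat\nu_{\beta_0}(\beta^s\xi)=O(|\xi|^{-L\delta}).$$

Choose $L$ with $L\delta>r+1$, so that $\nu_\beta$ has a density of class $C^r$. The function $g(x)=\nu_\beta((-\infty,x])-\frac12$ is then odd, nondecreasing and of class $C^r$, with limits $\pm\frac12$. Conditioning on $X_0$ gives

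$$g(x)=\frac2k\sum_{b\in B}g\!\left(\frac{x-b}{\beta}\right). \tag{9}$$

Let $\sigma=R_k[g]$, which is non-degenerate by Proposition 2. Substitute $x=\langle\gamma,z\rangle$ in eqn (9), use eqn (8), multiply by $\gamma$ and sum over $\Gamma_k$. We obtain

$$\sigma(z)=\frac2k\sum_{a\in A}\sigma\!\left(\frac{z-a}{\beta}\right). \tag{10}$$

The centers on the right are distinct, so both networks are irreducible.

*Part 2.* Let $g(x)=\min\{\max\{x,0\},1\}$ and $\sigma=R_k[g]$, which is non-degenerate by Proposition 2. For $\rho>0$ we have $\rho g(x/\rho)=\max\{x,0\}-\max\{x-\rho,0\}$. It follows that

$$\tau_\rho(z):=(\rho+1)\,\sigma\!\left(\frac z{\rho+1}\right)-\rho\,\sigma\!\left(\frac z\rho\right)=\sum_{\gamma\in\Gamma_k}\gamma\,g(\langle\gamma,z\rangle-\rho).$$

The elements of $\Gamma_k$ have $K=\lceil k/2\rceil$ distinct real parts $t_1,\dots,t_K$. For $E\subseteq\{1,\dots,K\}$ put $\rho_E=K+1-\sum_{s\in E}t_s>0$. We claim that

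$$\sum_E(-1)^{|E|}\,\tau_{\rho_E}(z-|E|)\equiv0. \tag{11}$$

Fix $\gamma$, with $\operatorname{Re}\gamma=t_s$. Its term for the set $E$ is

$$(-1)^{|E|}\gamma\,g\big(\langle\gamma,z\rangle-|E|t_s-\rho_E\big).$$

Adding $s$ to a set $E$ that does not contain it preserves the argument and reverses the sign. So the terms cancel in pairs, which proves eqn (11).

Expand eqn (11) into neurons, merge equal ones, and delete those with coefficient zero. All input weights are positive, so the resulting network is irreducible. It is not empty, because the two neurons with center $0$ remain. Its centers lie in $\{0,\dots,K\}$, and by Theorem 1 all $K+1$ of them occur. □

(Remark) For $k=4$, the activation function in eqn (10) is component-wise, namely $2g(x)+2ig(y)$. The six real components of the three net inputs are distinct up to sign, so no two neurons are nearly rotation-equivalent. Thus Lemma 1 of ref. 3 does not extend to odd monotone sigmoids of class $C^r$, for any finite $r$. With $k=4$ and $\beta=1/2$, eqn (9) is the known three-term identity for the clipped linear function [8]. For general even $k$, eqn (8) makes one such identity hold in all $k/2$ directions at once.

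Theorem 1 is a guarantee for all activation functions of a given symmetry. A particular one can do better, even with the group of ref. 3 and without holomorphy.

**Proposition 3** *For $\varepsilon>0$, the function*

$$\sigma_\varepsilon(x+iy)=(1+\varepsilon e^{-y^2})\tanh x+i(1+\varepsilon e^{-x^2})\tanh y$$

*is $4$-symmetric and sigmoidal. Any two irreducible I-O equivalent networks with this activation function are equivalent.*

*Proof.* The proof is given in the appendix. □

## 5. Conclusions

For sigmoidal activation functions, the order $k$ of the rotational symmetry determines how far the zero-threshold uniqueness theorem is guaranteed to extend. It extends to $\lceil k/2\rceil$ centers in each parallel class, and for $k\ge3$ no further. For even $k\ge4$, the smallest possible counterexample has exactly $k/2+1$ hidden neurons in total. For continuous amplitude-phase activation functions, the zero-threshold theorem extends without restriction.

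Two questions are left open. For odd $k$, the least number of centers has been determined, but the least number of neurons has not. It is also not shown whether the bound improves for infinitely smooth or real-analytic activation functions.

## Appendix

**Proof of Lemma 3:** Suppose that $0\ne\xi_0\in\operatorname{supp}\hat f$. Take a Schwartz function $\psi$ such that $\hat\psi$ has compact support and equals $1$ near $0$. Put $\psi_t(x)=t^{-d}\psi(x/t)e^{i\langle\xi_0,x\rangle}$.

For all large $t$, the Fourier transform of $f*\psi_t$ is the part of $\hat f$ supported at $\xi_0$. Hence $f*\psi_t$ is a nonzero polynomial times $e^{i\langle\xi_0,x\rangle}$, independent of $t$. Since it is bounded, it equals $ce^{i\langle\xi_0,x\rangle}$ with $c\ne0$.

In case (a), dominated convergence and the Riemann–Lebesgue lemma give

$$c=\int f(-tx)\psi(x)e^{it\langle\xi_0,x\rangle}dx\longrightarrow0\qquad(t\to\infty).$$

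In case (b), $(f*\psi_t)(x)\to0$ as $x\to-\infty$. Both conclusions contradict $c\ne0$. So $\operatorname{supp}\hat f\subseteq\{0\}$, and $f$ is a bounded polynomial, hence a constant. □

**Proof of Lemma 4:** This is the usual differencing argument for ridge functions [16]. The case $r=1$ is clear. Otherwise, given $t_2,\dots,t_r\in\boldsymbol K$, choose vectors $v_s$ with $\lambda_s(v_s)=0$ and $\lambda_1(v_s)=t_s$.

Taking differences along $v_2,\dots,v_r$ removes all terms but the first. Thus the iterated difference of $\Phi_1$ with arbitrary steps $t_2,\dots,t_r$ vanishes. Dividing by the step lengths and letting them tend to zero shows that all distributional derivatives of $\Phi_1$ of order $r-1$ vanish. So $\Phi_1$ is a polynomial, and the same argument applies to each $\Phi_s$. □

**Lemma 6** *Let $g:[0,\infty)\to\boldsymbol C$ be bounded and continuous, with $g(0)=0$ and $g\not\equiv0$. Then the functions $r\mapsto g(\rho r)$, $\rho>0$, are linearly independent.*

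*Proof.* Put $f(x)=g(e^x)$. A nontrivial relation $\sum_jd_jg(\rho_jr)\equiv0$ confines $\operatorname{supp}\hat f$ to the real zeros of the nonzero entire function $\sum_jd_j\rho_j^{i\xi}$. By Lemma 3(b), $f$ is constant, hence zero. This is a contradiction. □

**Proof of Proposition 1:** Part 1 follows from Lemma 6.

For part 2, note that $\sigma_p\equiv0$ unless $p\equiv1\pmod k$. Write $w_j=\rho_je^{i\alpha_j}$. By comparing angular Fourier coefficients and applying Lemma 6, we see that $\sum_jd_j\sigma(w_jz)\equiv0$ if and only if

$$u_\rho(q):=\sum_{j:\,\rho_j=\rho}d_je^{i\alpha_j}\left(e^{ik\alpha_j}\right)^q=0\qquad\text{for all }\rho>0,\ q\in S. \tag{12}$$

The numbers $e^{ik\alpha_j}$ in each sum are distinct. By the Skolem–Mahler–Lech theorem [17], the integer zeros of such a power sum form the union of a finite set and some residue classes modulo a positive integer $L$.

If $S$ meets every residue class to every modulus, it meets each class infinitely often. Then eqn (12) forces $u_\rho$ to vanish on all of $\boldsymbol Z$, and a Vandermonde determinant gives $d_j=0$.

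Conversely, suppose that $S$ misses the class of $q_0$ modulo $L$. Then eqn (12) holds for $\rho_j=1$, $\alpha_j=2\pi j/(kL)$ and $d_j=e^{-i\alpha_j-2\pi ijq_0/L}$, where $0\le j<L$. So $\sigma$ is degenerate. □

**Proof of Proposition 2:** Suppose that $\sum_jd_jR_k[g](w_jz)\equiv0$. By symmetry we may take $w_j=\rho_je^{i\alpha_j}$ with $0\le\alpha_j<2\pi/k$ and distinct pairs $(\rho_j,\alpha_j)$. The terms of the relation are $d_j\gamma\,g(\rho_j\langle\gamma e^{-i\alpha_j},z\rangle)$.

Let $k$ be even and $g$ odd. The terms for $\gamma$ and $-\gamma$ coincide, and distinct values of $\alpha$ give disjoint sets of directions. By Lemma 4 with $\boldsymbol K=\boldsymbol R$, each bounded function $\sum_{j:\alpha_j=\alpha}d_jg(\rho_jx)$ is constant. It vanishes at $0$, so Lemma 6 gives $d_j=0$.

Now let $g(x)=\min\{\max\{x,0\},1\}$. At a generic point of the line $\langle e^{-i\alpha_j},z\rangle=1/\rho_j$, every term is differentiable except possibly the one with index $j$ and $\gamma=1$. That term is differentiable there only if $d_j=0$. □

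**Proof of Proposition 3:** Symmetry and the sigmoidal property are immediate. As in Theorem 1, it suffices to rule out eqn (6) with $J$ nonempty and $d_j\ne0$ for all $j\in J$. We use the method of poles [6,8].

Write $\varphi_j=u_j+iv_j$, with $u_j,v_j$ real affine functions on $\boldsymbol R^{2m}$. Their gradients are orthogonal and of equal length. Number the neurons so that this length is largest for $j=1$. Continue eqn (6) meromorphically to $\boldsymbol C^{2m}$, and let $H=\{u_1=i\pi/2\}$.

Let $u$ be one of the $u_j,v_j$. If $\tanh u$ has a pole along all of $H$, then $u=qu_1+b$ with $q,b$ real and $qi\pi/2+b\in i\pi(\boldsymbol Z+\frac12)$. Hence $b=0$ and $q$ is an odd integer. By maximality, $q=\pm1$.

Rotate each neuron that has such a component so that $u_j=u_1$. Then $\varphi_j-\varphi_1$ is a complex affine function with zero real part, so $v_j=v_1+t_j$ for a real constant $t_j$. These constants are distinct, since the neurons are not rotation-equivalent. Taking the residue at generic points of $H$ gives

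$$\sum_jd_j\left(1+\varepsilon e^{-(v_1+t_j)^2}\right)=0,$$

where the sum runs over these neurons and includes $j=1$. By continuity this holds on all of $H$, where $v_1$ takes every complex value. The constant $1$ and distinct translates of a Gaussian are linearly independent. So $d_1=0$, a contradiction. □

## References

1. H. J. Sussmann, Uniqueness of the weights for minimal feedforward nets with a given input-output map, *Neural Networks*, Vol.5, pp.589-593 (1992).
2. T. Nitta, The uniqueness theorem for complex-valued neural networks and the redundancy of the parameters, *Systems and Computers in Japan*, Vol.34, No.14, pp.54-62 (2003).
3. T. Nitta, The uniqueness theorem for complex-valued neural networks with threshold parameters and the redundancy of the parameters, *Int. Journal of Neural Systems*, Vol.18, No.2, pp.123-134 (2008).
4. M. Kobayashi, Exceptional reducibility of complex-valued neural networks, *IEEE Trans. Neural Networks*, Vol.21, No.7, pp.1060-1072 (2010).
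5. M. Kobayashi, Uniqueness theorem of complex-valued neural networks with polar-represented activation function, *IEICE Trans. Fundamentals*, Vol.E98-A, No.9, pp.1937-1943 (2015).
6. F. Albertini, E. D. Sontag and V. Maillot, Uniqueness of weights for neural networks, in *Artificial Neural Networks for Speech and Vision*, Chapman and Hall (1993).
7. V. Kůrková and P. C. Kainen, Functionally equivalent feedforward neural networks, *Neural Computation*, Vol.6, No.3, pp.543-558 (1994).
8. V. Vlačić and H. Bölcskei, Affine symmetries and neural network identifiability, *Advances in Mathematics*, Vol.376, 107485 (2021); arXiv:2006.11727.
9. G. A. Edgar and J. M. Rosenblatt, Difference equations over locally compact abelian groups, *Trans. Amer. Math. Soc.*, Vol.253, pp.273-289 (1979).
10. D. R. Hunter, S. Wang and T. P. Hettmansperger, Inference for mixtures of symmetric distributions, *Annals of Statistics*, Vol.35, No.1, pp.224-251 (2007).
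11. D. Maclagan and B. Sturmfels, *Introduction to Tropical Geometry*, American Mathematical Society (2015).
12. M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press (1995).
13. R. J. Gardner and P. McMullen, On Hammer's X-ray problem, *J. London Math. Soc.* (2), Vol.21, pp.171-175 (1980).
14. E. M. Chirka, *Complex Analytic Sets*, Kluwer (1989).
15. P. Shmerkin, On the exceptional set for absolute continuity of Bernoulli convolutions, *Geometric and Functional Analysis*, Vol.24, pp.946-958 (2014); arXiv:1303.3992.
16. A. Pinkus, *Ridge Functions*, Cambridge University Press (2015).
17. C. Lech, A note on recurring series, *Arkiv för Matematik*, Vol.2, pp.417-421 (1953).
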